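\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}

\begin{document}
\title{Computing the Maximum Stable Throughput of a Band-Merging Cooperative Cognitive Radio to High Precision Is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cognitive radio shares the spectrum with $M$ buffered primary users, each on its own band and each stable without help. It senses the bands perfectly, may take over undelivered primary packets for relaying, and merges idle bands to send its own packets over a Rayleigh fading link. Its maximum stable throughput over all causal protocols is studied. Computing this quantity is shown to be EXPTIME-complete when $M$ is unrestricted and the parameters and the accuracy are written in binary. Hence no polynomial-time algorithm exists, independently of any unproved conjecture. Unless PSPACE $=$ EXPTIME, no general protocol with polynomial memory is throughput optimal with at most exponential mean backlog. If only listed pairs of equal bands may be merged, even a fixed additive accuracy is PSPACE-hard. On the positive side, when merging is unrestricted and the sum of the squared bandwidths is small, time sharing among constant admittance factors is nearly optimal.
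\end{abstract}

\section{Introduction}
A secondary user that relays primary packets empties the primary queues sooner, and so changes the spectrum holes on which it depends. The basic questions about such a system are how much traffic it can carry and which protocol carries it. They have been studied in \cite{simeone,krikidis,urgaonkar,chatz,source}.

In \cite{simeone} and \cite{krikidis}, the stable throughput of particular relaying protocols is derived for one and for two primary users. For one primary user, in a model where cooperation costs power, optimal policies are known. Urgaonkar and Neely \cite{urgaonkar} give a simple online algorithm, and Chatzidiamantis {\it et al.} \cite{chatz} show that policies that only sense the channel achieve the whole region, which is described by a small linear program. In \cite{source}, El Shafie, Khattab and Poor let the secondary user relay for two primary users on orthogonal bands and merge the bands when both are idle. They optimize over constant admittance factors and access probabilities, and they propose an extension to more users. In \cite{aggregate}, merging is analyzed for many bands without relaying.

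The complexity of related problems has also been examined. In the networks of \cite{tassiulas}, max-weight scheduling is throughput optimal, and it can be run with polynomial memory by enumerating the schedules. Shah {\it et al.} \cite{shah} show, under a complexity assumption, that polynomial time per slot and polynomial delay cannot in general be added to high throughput. In \cite{stahlbuhk}, a channel assignment problem for legacy users is shown to be NP-complete. The closest result is that of Papadimitriou and Tsitsiklis \cite{pt}, who prove that the optimal control of closed multiclass networks, with routing and sequencing decisions, is EXPTIME-complete.

In this work, we consider the network of \cite{source} with $M$ primary users, each stable without help, and we allow every causal protocol. The results are as follows.
\begin{enumerate}
\item Computing the maximum stable secondary throughput is EXPTIME-complete when the parameters and the accuracy are given in binary (Theorem~\ref{t:exp}). This holds at every fixed rational signal-to-noise ratio (SNR).
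\item Unless PSPACE $=$ EXPTIME, the network has no counterpart of max-weight scheduling. No single algorithm with polynomial memory supports all feasible rates with at most exponential mean backlog, even with exponential time per slot (Theorem~\ref{t:space}).
\item If the bands have equal width and only listed pairs may be merged, a fixed additive accuracy is already PSPACE-hard (Theorem~\ref{t:gap}).
\item With unrestricted merging and $M$ bands of width $O(1/M)$, a linear program yields a protocol within $O(\sqrt{\log M/M})$ of the optimum, however different the primary users are (Theorem~\ref{t:lp}).
\end{enumerate}
Unlike the networks in \cite{pt}, our primary queues are parallel single-class queues with independent Bernoulli arrivals, and the controller cannot stop their service. The main task is to build a reliable memory from such queues and to let the curvature of the fading law enforce its correct use.

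The hardness results are worst-case statements, and the hard networks have parameters of exponentially different sizes. In the first two results the throughput gap is also exponentially small. We borrow an interactive proof from \cite{gkr,lfkn}, the positional encoding used for knapsack problems \cite{karp}, and the device of rarely activated clauses from \cite{ppsw}. The linear program is a relaxation in the spirit of \cite{whittle}.

Section~\ref{s:model} gives the model, and Section~\ref{s:stab} reduces stability to a control problem. Section~\ref{s:hard} proves the first two results and Section~\ref{s:coarse} the other two. Section~\ref{s:end} concludes.

\section{System Model}\label{s:model}
Time is slotted, and all buffers are infinite and initially empty. Primary user $m\in\{1,\dots,M\}$ owns a band of width $W_m>0$ and a queue $Q_m$ with Bernoulli arrivals of mean $\lambda_m$. The secondary user has its own queue, with Bernoulli arrivals of mean $\lambda_{\rm s}$, and a relaying queue $R_m$ for each $m$. Band $m$ is \emph{idle} in slot $t$ if $Q_m(t)=0$, and \emph{busy} otherwise. Its \emph{idle bit} is $x_m(t)=\one\{Q_m(t)=0\}$. A slot has three stages.
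\begin{enumerate}
\item The secondary user senses all bands without error. It merges a set $S(t)$ of idle bands and sends one of its own packets on it. On each remaining idle band $m$ it may send a packet of $R_m$, which succeeds with probability $r_m>0$.
\item Each busy primary user sends a packet. The packet is delivered with probability $p_m$. With probability $q_m-p_m\ge0$ it is not delivered but is decoded by the secondary user. After seeing these outcomes, the secondary user chooses which decoded packets to admit. An admitted packet moves from $Q_m$ to $R_m$.
\item New packets arrive.
\end{enumerate}
Arrivals and link outcomes are independent across users, links and slots. As in \cite{source}, the secondary link has Rayleigh fading that is common to all bands. With a suitable unit of bandwidth, its success probability is
\begin{equation}\label{e:f}
F(t)=f\Big(\sum_{m\in S(t)}W_m\Big),\qquad f(w)=\exp\Big(-\frac{2^{1/w}-1}{\gamma}\Big),\qquad f(0)=0 .
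\end{equation}
The mean SNR $\gamma>0$ is a fixed rational number, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on it. For $M=2$, the choices of $S(t)$ are the transmission options of \cite{source}.

We assume throughout that $\lambda_m<p_m$, and we write
\begin{equation}
\sigma_m=1-\lambda_m/p_m,\qquad k_m=p_m/r_m-1 .
\end{equation}
A \emph{protocol} is any randomized causal rule for the decisions above. It may observe all queue lengths.

\section{Stability Analysis and Problem Formulation}\label{s:stab}
A queue $Q$ is \emph{stable} if $\lim_{y\to\infty}\liminf_{t\to\infty}\Pr\{Q(t)<y\}=1$. The \emph{maximum stable throughput} $\lambda^*$ is the supremum of the rates $\lambda_{\rm s}$ for which some protocol makes all queues stable. As a function of the primary rates, it traces the boundary of the stability region.

Let $D(t)$ be the expected total backlog at time $t$. Arrivals are bounded, so stability implies $D(t)/t\to0$. For a process $Z$, put $\av{Z}_t=t^{-1}\sum_{\tau<t}\E Z(\tau)$. We write $\av{Z}$ for the limit along a sequence of horizons on which all averages under discussion converge.

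\subsection{Primary User Operation}
A band is \emph{open} in a slot if a decoded packet would be admitted, and \emph{closed} if it would not. Draw the link outcomes in every slot, whether or not they are used. Then $Q_m$ lies between its always open copy and its always closed copy $\overline Q_m$. These copies are independent across bands. The \emph{copy restarted at time $\tau$} is the closed copy that starts empty at $\tau$. Let $\psi_m(t)=\Pr\{\overline Q_m(t)=0\}$. We drop the index $m$ in the next lemma.

\begin{lemma}\label{l:one}
Let $T\ge1$ be an integer.

(a) $\E\overline Q(T)=p\sum_{t<T}(\psi(t)-\sigma)\le1/\sigma$, and $\sigma\le\psi(T)\le\sigma+\sqrt{2/(pT)}$.

(b) Let the band be open exactly when a \emph{target bit} $y(t)$, known at the start of slot $t$, equals $1$. If $\Pr\{y(t+1)\ne y(t)\}\le\beta$ for all $t$, then
\[
\av{\one\{x=0,\,y=1\}}\le\lambda/q,\qquad \av{\one\{x=1,\,y=0\}}\le\beta T+\psi(T).
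\]
\end{lemma}
\begin{IEEEproof}
(a) The identity follows by summing the mean increments. The law of $\overline Q(t)$ increases stochastically to the stationary law, which has mass $\sigma$ at zero and mean $\lambda(1-\lambda)/(p-\lambda)\le1/\sigma$. Thus $\psi$ decreases to $\sigma$, and $\E\overline Q(T)\ge pT(\psi(T)-\sigma)$. The mean increment of $\overline Q^2$ is at most $\lambda+p\le2p$, so $\E\overline Q(T)\le\sqrt{2pT}$.

(b) A busy open band loses a packet with probability $q$, and its departure rate is at most $\lambda$. This gives the first bound. If $x(t)=1$ and $y(t)=0$, then either $y$ changed during the last $T$ slots, or the copy restarted at $t-T$ is empty at time $t$.
\end{IEEEproof}

\subsection{Secondary User Operation}
Let $\pi_m=\av{x_m}_t$ and $u_m=\av{\one\{m\in S\}}_t$. Packets of user $m$ are delivered at rate at most $p_m(1-\pi_m)+r_m(\pi_m-u_m)$. Subtracting this from $\lambda_m$, and treating the secondary queue in the same way, gives
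\begin{equation}\label{e:flow}
r_m\big[u_m+k_m(\pi_m-\sigma_m)-\sigma_m\big]\le\frac{\E[Q_m(t)+R_m(t)]}{t},\qquad
\lambda_{\rm s}\le\av{F}_t+\frac{D(t)}{t}.
\end{equation}
We call a protocol, with a sequence of horizons, \emph{balanced} if the limiting averages satisfy
\begin{equation}\label{e:bal}
u_m+k_m(\pi_m-\sigma_m)\le\sigma_m\qquad\text{for all }m .
\end{equation}
The set $S(t)$ may be nonempty when the secondary queue is empty, so $\lambda_{\rm s}$ plays no role in this definition.

\begin{lemma}\label{l:flow}
The throughput $\lambda^*$ is the supremum of $\av{F}$ over balanced protocols. It can be computed to within $\varepsilon$ in time exponential in a polynomial of the bit length of the network and of $\varepsilon$. Both claims remain true if $S(t)$ is confined to a listed family of sets that contains the empty set.
\end{lemma}
\begin{IEEEproof}
Let $\mu^*$ be the supremum. By \eqref{e:flow}, $\lambda^*\le\mu^*$. Put $\sigma=\min_m\sigma_m$ and $\kappa=1+\max_m|k_m|$. Fix $\eta\in(0,1)$, and let $L$ be the least integer with $e:=M/(\sigma L)<\eta\sigma/(2\kappa)$.

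Give each $Q_m$ a \emph{shadow} queue. It has the same arrivals, outcomes and admissions, but drops any arrival that would take it above $L$. By Lemma~\ref{l:one}(a), drops occur at rate at most $\lambda_m/(\sigma L)$. The difference between $Q_m$ and its shadow grows only at drops. It falls with probability at least $p_m$ whenever the shadow is empty and $Q_m$ is not. Hence, under any protocol, the real and shadow idle sets differ in a fraction at most $e$ of the slots.

The shadows form a finite Markov decision process in which each slot has two decisions, first $S$ and then the admissions. It is unichain, because the empty state is reachable under every policy. The limiting state--action frequencies of all causal policies therefore form the polytope defined by the balance equations, and each point of this polytope is realized by a stationary policy \cite[Ch.~8]{puterman}. Let $\mu_L$ be the maximum of $\av{F}$ over the polytope, subject to \eqref{e:bal} for the shadows with the right side raised by $\kappa e$. This is a linear program of exponential size, and irrational coefficients occur only in its objective. Every balanced protocol gives a feasible point, so $\mu^*\le\mu_L$.

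Mix an optimal point, with weight $1-\eta$, with the point of the \emph{passive} policy, which never admits and never transmits. For the mixture, the left side of \eqref{e:bal} is at most $(1-\eta)\sigma_m+\kappa e$. Run its stationary policy on the shadows of the real network. Cancel the secondary transmission if some band of $S$ is really busy, close the bands whose shadows are empty, and relay on every unused idle band. The left side of \eqref{e:bal} is now at most $(1-\eta)\sigma_m+2\kappa e<\sigma_m$, and $\av{F}\ge\mu_L-2\eta$.

The primary queues and their shadows form an aperiodic Markov chain. It is positive recurrent because it is empty whenever all $\overline Q_m$ are. This chain drives the arrivals and service opportunities of the other queues and does not depend on those queues. By Loynes' theorem \cite{loynes}, a queue driven in this way is stable if its mean arrival rate is below its mean service rate. For $R_m$ this condition is the strict form of \eqref{e:bal}. Thus $\mu_L-2\eta\le\lambda^*\le\mu^*\le\mu_L$, which proves both claims.
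\end{IEEEproof}

If $F$ were additive over the bands, only the marginals $\pi_m$ and $u_m$ would matter in Lemma~\ref{l:flow}, and constant admittance factors would be optimal. Merging makes the joint law of the idle bits matter.

\subsection{Problem Formulation}
An instance of the \emph{throughput problem} consists of a network with rational parameters and rational numbers $\theta$ and $\varepsilon>0$, all written in binary. It is promised that $\lambda^*\ge\theta+\varepsilon$ or $\lambda^*\le\theta-\varepsilon$, and the task is to decide which.

\begin{theorem}\label{t:exp}
For every fixed rational $\gamma>0$, the throughput problem is EXPTIME-complete under polynomial-time many-one reductions. Consequently, there is a $c>0$ such that every deterministic algorithm for it takes time at least $2^{n^c}$ on some input of length $n$, for infinitely many $n$.
\end{theorem}

A protocol might be optimal without ever computing $\lambda^*$, so protocol design needs a separate statement. A \emph{protocol scheme} is one randomized algorithm that receives a network, a rate $\lambda_{\rm s}$ and a margin $\varepsilon>0$, in $n$ bits altogether. It then takes the decisions slot by slot, from its memory and the current queue lengths and outcomes. Its computation in each slot must always terminate. It has \emph{polynomial memory} if it uses $(n+\log t)^{O(1)}$ bits up to slot $t$.

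\begin{theorem}\label{t:space}
Suppose that some protocol scheme with polynomial memory achieves $\sup_tD(t)\le2^{P(n)}$, for a polynomial $P$, on every input with $\lambda_{\rm s}\le\lambda^*-\varepsilon$. Then PSPACE $=$ EXPTIME.
\end{theorem}

\section{Hardness of the Throughput Problem}\label{s:hard}
Membership in EXPTIME follows from Lemma~\ref{l:flow}. The last sentence of Theorem~\ref{t:exp} follows from hardness and the time hierarchy theorem \cite{hs}. To prove hardness, fix a language $\mathcal L$ in EXPTIME and a word $\omega$. In this section, ``polynomial'' refers to $|\omega|$.

\textbf{Intuition:} Consider a heavily loaded primary user whose packets the secondary user decodes far more often than the destination does. Admitting these packets makes the band idle quickly. Making the band busy requires waiting for an arrival, and this delay lets the band hold a bit. A single closed band keeps returning to the idle state, but nine closed bands are very rarely almost all idle together. We store the state of a game in such groups. The bandwidths are chosen so that legal play keeps the total idle width at a fixed value. Since $f$ is strictly concave there, every deviation costs throughput.

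\subsection{A Game Against Fair Coins}
The game has states $s\in\{0,1\}^d$, some of which are \emph{bad}. In each round a fair coin $c$ is shown, the player chooses a bit $a$, and the state becomes $G(s,c,a)$. The next lemma is a scaled-up form of the public-coin proof system of \cite{gkr}. We include a proof of the form that we need.

\begin{lemma}\label{l:game}
From $\omega$ one can compute in polynomial time a state $s_0$, an integer $H$ in binary, and circuits for $G$ and for the bad set, such that:

(a) If $\omega\in\mathcal L$, some strategy $a=a(s,c)$ never visits a bad state from $s_0$.

(b) If $\omega\notin\mathcal L$, then from every state, every strategy enters a bad state within $H$ rounds with probability at least $1/2$.

(c) Every play visits $s_0$ within $H$ rounds.
\end{lemma}
\begin{IEEEproof}
Write the run of a one-tape machine for $\mathcal L$ as rows $\Phi_0,\dots,\Phi_{2^h}$ on a cyclic tape of $2^h$ cells, with $h$ polynomial. Acceptance is recorded in cell $0$ of the last row. Identify the cell contents with elements of a field $\mathbb F$ of characteristic two and size $2^{\Theta(h)}$, the blank being $0$. By interpolation, the local update rule is a polynomial $\mathcal R$ of constant degree.

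Index the cells by $\{0,1\}^h$ and extend each $\Phi_j$ multilinearly to $\mathbb F^h$. Cyclic increment and decrement are given by the polynomials $i^+_l=i_l+\prod_{l'<l}i_{l'}$ and $i^-_l=i_l+\prod_{l'<l}(1+i_{l'})$. For $y\in\mathbb F^h$,
\[
\Phi_{j+1}(y)=\sum_{i\in\{0,1\}^h}\ \prod_{l}(1+y_l+i_l)\ \mathcal R\big(\Phi_j(i^-),\Phi_j(i),\Phi_j(i^+)\big).
\]
The summand has degree $O(h^2)$ in $i$. The sum-check protocol \cite{lfkn} reduces a claimed value of the sum to a claimed value of the summand at a random $i\in\mathbb F^h$. The player then sends a polynomial of degree at most $2h$, claimed to be the restriction of $\Phi_j$ to the quadratic curve through $i^-,i,i^+$. The verifier checks its three values against the claimed summand and picks a random point on the curve. This leaves one claim about $\Phi_j$.

A true claim can always be defended. A false claim leads to a failed check or to another false claim, except with probability $O(h^3)/|\mathbb F|$. The verifier starts from the claim of acceptance. It checks the final claim directly, which is possible because $\Phi_0$ has only $|\omega|+O(1)$ nonblank cells. For a large enough field the total error is at most $1/2$. The verifier uses polynomial space and exponential time, its coins are public, and it stores each message in full before tossing further coins.

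A game state is a configuration of the verifier together with a counter modulo $H/2$, where $H/2$ is a power of two exceeding the running time. A round performs one step, using $c$ if the verifier tosses a coin and $a$ if it reads a message bit. Rejecting configurations are bad. When the counter wraps around, the state is reset to the initial state $s_0$. The honest messages depend only on the configuration, so (a)--(c) follow.
\end{IEEEproof}

\subsection{The Primary Users}
\emph{Clock.} There are two clock bands. A slot is a \emph{copy slot} if both are idle, and a \emph{move slot} otherwise. Let $c=1$ if the first clock band is busy, and $c=0$ otherwise.

\emph{Registers.} There are two registers, $\A$ and $\B$. Each has a \emph{group} of nine bands for every pair $(i,v)\in\{1,\dots,d\}\times\{0,1\}$. This makes $N=36d$ register bands. A register is \emph{valid with value} $s$ if, for every $i$, group $(i,s_i)$ has no busy band and group $(i,1-s_i)$ has at least two. Register $\B$ is \emph{locked} in copy slots, and $\A$ is locked in move slots.

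A slot is \emph{broken} if its locked register is not valid. A slot is \emph{correct} if both registers are valid and
\begin{itemize}
\item in a copy slot, $\A=\B$;
\item in a move slot, $\B$ is not bad and $\B=G(\A,c,a)$ for some $a$.
\end{itemize}
Let $I_1$ be the indicator of a broken slot, and $I_2$ that of an incorrect slot.

\emph{Gates.} Take a circuit of polynomially many NAND gates $g=1,\dots,\Gamma$ that computes $I_1$ and $I_2$ from the $N+2$ idle bits above and uses every input. Give gate $g$ two bands, with idle bits $v_g$ and $v_g'$. The bit $v_g$ stands for its output. If $y_g,y_g'$ are the idle bits that stand for its inputs, put
\[
e_g=y_g+y_g'+2v_g+v_g'-3\in\{-3,\dots,2\}.
\]
Then $e_g=0$ exactly when $v_g=1-y_gy_g'$ and $v_g'=\one\{y_g=y_g'\}$. Let $o_1,o_2$ be the idle bits that stand for the two outputs of the circuit.

Let $K$ be the least power of two that is at least $N$, $H+1$, $4^{\Gamma+2}$ and a large constant depending on $\gamma$. Put
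\[
\rho=K^{-5},\qquad \sigma=\rho^8,\qquad \nu=\rho^{46},
\]
and define the affine form
\begin{equation}\label{e:ell}
\ell=o_1+\rho^2o_2+\sum_{g=1}^{\Gamma}4^ge_g=\sum_m b_mx_m-b_0 .
\end{equation}
The last sum runs over the clock, register and gate bands. All $b_m$ are positive, and $\sum_{m}b_m$, $b_0$ and $|\ell|$ are at most $K$.

If all $e_g$ vanish, then $\ell=I_1+\rho^2I_2$. Otherwise $\sum_g4^ge_g$ is a nonzero multiple of $4$, as is seen from the smallest $g$ with $e_g\ne0$, and so $|\ell|\ge2$. In both cases,
\begin{equation}\label{e:low}
\ell^2\ge I_1+\rho^4I_2 .
\end{equation}

Table~\ref{tab} lists all parameters. Its last two bands and the numbers $w^*,\delta,k$ are specified in Section~\ref{s:merge}, and they play no role before then. We call the register and gate bands \emph{controlled}. The other bands have $p_m=q_m$, so no protocol affects them.

\begin{table}[t]
\centering
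\caption{Parameters of the network built from $\omega$.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Band & Number & $\lambda_m$ & $p_m$ & $q_m$ & $r_m$ & $W_m$\\\hline
register & $N$ & $(1-\sigma)p_m$ & $\rho^{40}$ & $\rho^{32}$ & $p_m/(1+k)$ & $b_m/K$\\\hline
gate & $2\Gamma$ & $(1-\sigma)p_m$ & $\rho^{8}$ & $1$ & $p_m/(1+k)$ & $b_m/K$\\\hline
clock & $2$ & $\nu$ & $2\nu$ & $2\nu$ & $2\nu$ & $b_m/K$\\\hline
base & $1$ & $0$ & $1$ & $1$ & $1$ & $w^*-b_0/K$\\\hline
wide & $1$ & $\delta$ & $1$ & $1$ & $1$ & $\rho^{-8}-w^*+b_0/K$\\\hline
\end{tabular}
\end{table}

A \emph{tick} is a change in the pair of clock idle bits. Given the past, a tick occurs in a slot with probability at most $4\nu$.

\begin{proposition}\label{p:yes}
If $\omega\in\mathcal L$, some admission rule that reads only the idle bits achieves $\av{\ell^2}=O(K^4\rho^8)$.
\end{proposition}
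\begin{IEEEproof}
The rule keeps intended values $\A^*$ and $\B^*$, both initially $s_0$. At the start of a copy slot it sets $\A^*=\B^*$. At the start of a move slot it sets $\B^*=G(\A^*,c,a(\A^*,c))$, with the strategy of Lemma~\ref{l:game}(a). The intended values are never bad. Each of them changes only just after a tick, and only while its register is unlocked. The bands of group $(i,v)$ are open exactly when bit $i$ of the intended value of their register is $v$.

Let $T=2\rho^{-42}$. By Lemma~\ref{l:one}(a), $\psi(T)\le2\rho$ for a register band. Call slot $t$ \emph{clean} if no open register band is busy and, in every group, at least two of the nine copies restarted at $t-T$ are nonempty at $t$. By the first bound of Lemma~\ref{l:one}(b) and the independence of the copies, the fraction of slots that are not clean is at most
\[
N\rho^8+\frac N9\cdot9(2\rho)^8=O(K\rho^8).
\]

In a clean slot, a register whose intended value has been constant since time $t-T$ is valid with that value. So a clean slot is incorrect only if there was a tick in the last $T$ slots. This has probability at most $4\nu T=8\rho^4$. A clean slot is broken only if there were two ticks in that period, one that changed the intended value and a later one that locked the register. This has probability at most $(4\nu T)^2=64\rho^8$. Hence $\av{I_1}=O(K\rho^8)$ and $\av{I_2}=O(\rho^4)$.

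The targets of the gate bands are the values that make all $e_g$ vanish, given the current clock and register bits. They change with probability at most $(N+2)\rho^{32}$ per slot. Apply Lemma~\ref{l:one} with $2\rho^{-24}$ in place of $T$. It shows that each gate bit differs from its target in a fraction $O(K\rho^8)$ of the slots. There are at most $K$ gate bands, and $\ell^2\le K^2$. Therefore
\[
\av{\ell^2}\le2\av{I_1}+2\rho^4\av{I_2}+K^3\cdot O(K\rho^8)=O(K^4\rho^8).
\]
\end{IEEEproof}

\begin{proposition}\label{p:no}
If $\omega\notin\mathcal L$, every protocol has $\av{\ell^2}_t\ge\rho^6/(16K^2)$ for all $t\ge\rho^{-47}$.
\end{proposition}
\begin{IEEEproof}
A \emph{run} is a maximal interval of copy slots or of move slots. A \emph{cycle} is a copy run together with the following move run. A slot has a \emph{fault} if one of the following occurs in it:
\begin{enumerate}
\item at least two packets arrive at register bands;
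\item the slot is broken and a packet arrives at a register band;
\item the slot is incorrect and is the last of its run;
\item both clock queues have a departure.
\end{enumerate}
Conditioning on the state at the start of each slot gives
\begin{equation}\label{e:fault}
\av{\one\{\text{fault}\}}_t\le K^2\rho^{80}+K\rho^{40}\av{I_1}_t+4\nu\av{I_2}_t+4\nu^2 .
\end{equation}

We first show that a locked register keeps its value in the absence of faults. Let $t_1<t_2$ be the last slots of two consecutive runs, with no fault in $[t_1,t_2]$. Both slots are correct. Suppose that the register locked in $(t_1,t_2]$ has different values at $t_1$ and $t_2$. Then one of its groups has no busy band at $t_1$ and at least two at $t_2$. Let $\tau+1$ be the first time after $t_1$ at which it has at least two. There is no fault of type 1, so the group has exactly one busy band at $\tau$. Hence $\tau>t_1$ and slot $\tau$ is broken. A packet arrives at the group in this slot, which is a fault of type 2, a contradiction.

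Both clock queues are empty at the start of every cycle. Let $c_j$ be the value of $c$ in the last slot of cycle $j$. If both clock bands are busy in that slot, it has a fault of type 4, and we let $c_j$ be a fresh fair coin instead. The two clock queues have the same parameters and are not controlled. So $c_j$ is fair and independent of the whole history before cycle $j$.

Let $s_j$ be the value of $\B$ in the last slot of cycle $j$, chosen arbitrarily if $\B$ is not valid. Suppose that cycles $j$ and $j+1$ have no fault. Then $\A=\B=s_j$ at the end of the copy run of cycle $j+1$, and $\A$ still equals $s_j$ at the end of that cycle. Thus $s_{j+1}$ is not bad, and $s_{j+1}=G(s_j,c_{j+1},a)$ for some $a$.

Divide the cycles into blocks of $H+1$. In a block, start a play of the game at the state $s_j$ of the first cycle, and use the coins of the other $H$ cycles. In each round, make a move that produces the next observed state if there is one, and the move $0$ otherwise. Each coin is fair given all earlier coins and moves, so this is a play of a randomized strategy. By Lemma~\ref{l:game}(b), it enters a bad state with probability at least $1/2$, given the history before the block. In that event the block contains a fault.

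By Lemma~\ref{l:one}(a), each slot is a copy slot with probability at least $1/4$. A copy slot ends its run with probability at least $\nu$. So the expected number of blocks begun in the first $t$ slots is at least $\nu t/(4K)$. All but one of these blocks are complete, and hence the left side of \eqref{e:fault} is at least $\nu/(8K)-1/t$. Dividing by $\nu$ and using $t\ge\rho^{-47}$ and $\rho=K^{-5}$, we obtain
\[
K\rho^{-6}\av{I_1}_t+4\av{I_2}_t\ge\frac1{16K}.
\]
Multiply by $\rho^6/K$ and apply \eqref{e:low}.
\end{IEEEproof}

\subsection{Band Merging}\label{s:merge}
We now turn $\av{\ell^2}$ into a loss of throughput. Write $f(w)=\varphi(1/w)$, where $\varphi$ is analytic and $\varphi'(0)=-(\ln2)/\gamma<0$. Then $f'(w)=-\varphi'(1/w)w^{-2}$ and $f''(w)=2\varphi'(1/w)w^{-3}+\varphi''(1/w)w^{-4}$. So there is an integer $w^*\ge2$, depending only on $\gamma$, such that
\begin{equation}\label{e:der}
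f'(w)=\Theta(w^{-2}),\qquad -f''(w)=\Theta(w^{-3})\qquad\text{for }w\ge w^*-1 .
\end{equation}
Put $w_0=\rho^{-8}$, $c_0=f'(w_0)=\Theta(\rho^{16})$ and $c_1=f'(w^*)$. Choose a rational $\delta$ of polynomial bit length, and then $k$, with
\begin{equation}\label{e:delta}
|\delta c_1-\sigma c_0|\le\rho^{32},\qquad k=\sigma-\delta .
\end{equation}
Then $\delta=\Theta(\rho^{24})$ and $k>0$. This completes Table~\ref{tab}, and the network can be computed in polynomial time.

The base band is always idle. Let $z(t)$ indicate that the wide band is busy. For $t\ge1$, this is the indicator of an arrival to that band in slot $t-1$. It has mean $\delta$ and is independent of all other idle bits at time $t$.

Let $V$ be the total width of the idle clock bands and $X$ that of the idle controlled bands. Let $Y\le X$ be the width of the controlled bands in $S$, and let $W_{\rm c}$ be the width of all controlled bands. We have $V+X\le1$. The total idle width is $w_0+V+X$ if $z=0$. If $z=1$, it is $w^*-b_0/K+V+X=w^*+\ell/K$. By \eqref{e:der},
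\begin{equation}\label{e:taylor}
f(w^*+\ell/K)=f(w^*)+c_1(V+X-b_0/K)-\Delta,\qquad \Delta=\Theta(\ell^2/K^2).
\end{equation}
The function $f$ is increasing. Its slope is at most $c_0$ beyond $w_0$, and at least $c_0$ on $[w^*-1,w^*+1]$. Hence, in every slot,
\begin{equation}\label{e:slot}
F\le c_0Y+(1-z)f(w_0+V)+z\big[f(w^*+\ell/K)-c_0X\big].
\end{equation}
Let $V_\infty$ be the value of $V$ for two independent fair clock bits, and define
\[
\mu_0=c_0(1+k)\sigma W_{\rm c}+(1-\delta)\E f(w_0+V_\infty)+\delta\big[f(w^*)+c_1(\E V_\infty-b_0/K)\big].
\]

\emph{Upper bound.} Multiply the first inequality of \eqref{e:flow} by $W_m/r_m$ and sum over the controlled bands. Since $r_m\ge\nu$, this gives
\begin{equation}\label{e:Y}
\av{Y}_t\le(1+k)\sigma W_{\rm c}-k\av{X}_t+\frac{D(t)}{\nu t}.
\end{equation}
By Lemma~\ref{l:one}(a), the time-averaged law of the clock bits is within $O(1/(\nu t))$ of the uniform law. Average \eqref{e:slot} and insert \eqref{e:taylor} and \eqref{e:Y}. The coefficient of $\av{X}_t$ is $\delta c_1-(k+\delta)c_0$, which is at most $\rho^{32}$ in absolute value by \eqref{e:delta}. With the second inequality of \eqref{e:flow}, every protocol therefore satisfies
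\begin{equation}\label{e:upper}
\lambda_{\rm s}\le\mu_0-\delta\av{\Delta}_t+\rho^{32}+O\Big(\frac{1+D(t)}{\nu t}\Big).
\end{equation}
Let $\omega\notin\mathcal L$. Proposition~\ref{p:no} gives $\delta\av{\Delta}_t=\Omega(\rho^{30}K^{-4})=\Omega(K\rho^{31})$. As $K$ is large,
\begin{equation}\label{e:no}
\lambda_{\rm s}\le\mu_0-7\rho^{31}+\frac{1+D(t)}{\rho^{47}t}\qquad\text{for all }t\ge\rho^{-47}.
\end{equation}
In particular, $\lambda^*\le\mu_0-7\rho^{31}$.

\emph{Lower bound.} Let $\omega\in\mathcal L$, and use the admission rule of Proposition~\ref{p:yes}. Put every idle band that is not controlled into $S$. These bands satisfy \eqref{e:bal}, since they have $k_m=0$ and $\pi_m=\sigma_m$. If $z=1$, put all idle controlled bands into $S$ as well. If $z=0$, put an idle controlled band $m$ into $S$ with a constant probability.

By the choice of this probability, $u_m$ can take any value in $[\delta\pi_m,\pi_m]$. Since $\sigma\le\pi_m\le1$,
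\[
\delta\pi_m\le\delta=\sigma-k\le\sigma-k(\pi_m-\sigma)\le\sigma\le\pi_m .
\]
So we can make \eqref{e:bal} an equality for every controlled band. The protocol is then balanced, $\av{Y}=(1+k)\sigma W_{\rm c}-k\av{X}$, and $\av{Y}\le\sigma$.

For this protocol, \eqref{e:slot} is an equality when $z=1$. When $z=0$, its two sides differ by $O(w_0^{-3})Y$, which has average $O(\rho^{32})$. The calculation that gave \eqref{e:upper}, together with Lemma~\ref{l:flow} and Proposition~\ref{p:yes}, now yields
\[
\lambda^*\ge\av{F}\ge\mu_0-\delta\av{\Delta}-O(\rho^{32})\ge\mu_0-O(K^2\rho^{32})\ge\mu_0-\rho^{31}.
\]

Finally, compute a rational $\theta$ within $\rho^{31}$ of $\mu_0-4\rho^{31}$, and put $\varepsilon=\rho^{31}$. This takes polynomial time, since it needs only a few values of $f$ and $f'$ to polynomially many bits. We have $\lambda^*\ge\theta+2\varepsilon$ if $\omega\in\mathcal L$, and $\lambda^*\le\theta-2\varepsilon$ otherwise. Theorem~\ref{t:exp} is proved. \hfill$\blacksquare$

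The hardness does not depend on access to the primary queue lengths. The protocol in the lower bound reads only sensing results. By Lemma~\ref{l:game}(c) and the bound $Q_m\le\overline Q_m$, the primary queues and $(\A^*,\B^*)$ form a positive recurrent aperiodic chain. Setting $S=\emptyset$ in a small random fraction of the slots makes \eqref{e:bal} strict for the controlled bands, and Loynes' theorem then applies directly.

\subsection{Protocols with Polynomial Memory}
To prove Theorem~\ref{t:space}, run the scheme on the network above with $\lambda_{\rm s}=\theta$ and $\varepsilon=\rho^{31}$. We may take $P$ to have nonnegative integer coefficients. Let $t=2^{P(n)+2}\rho^{-78}$. If $\omega\in\mathcal L$, then $D(t)\le2^{P(n)}$. If $\omega\notin\mathcal L$, then \eqref{e:no} gives $1+D(t)\ge2\rho^{78}t=8\cdot2^{P(n)}$. So it suffices to compute $D(t)$ to within $2$.

The number $t$, the queue lengths up to time $t$, and the memory of the scheme all have polynomially many bits. Round the arrival and success probabilities to polynomially many bits, so finely that $D(t)$ changes by at most $1$. The first $t$ slots can then be simulated by a randomized machine that uses polynomial space and always halts, hence halts within exponential time.

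The expected output of this machine is determined by an exponentially large power of its transition matrix. Compute the entries of this power by recursive squaring, recomputing entries instead of storing them. The recursion has polynomial depth, and polynomially many bits of precision keep the final error below $1$. Thus $\mathcal L$ is in PSPACE. \hfill$\blacksquare$

\section{Approximation at Coarse Accuracy}\label{s:coarse}
\subsection{Restricted Merging}
A radio may support only certain combinations of bands. In the \emph{pair model}, all bands have the same width $w$, a graph on the bands is given, and $S(t)$ must be empty, a single band or an edge. The success probability is still \eqref{e:f}.

\begin{theorem}\label{t:gap}
For every fixed rational $\gamma>0$, there are constants $w,\varepsilon_0>0$ such that computing $\lambda^*$ to within $\varepsilon_0$ in the pair model, with parameters in binary, is PSPACE-hard.
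\end{theorem}
\begin{IEEEproof}
In MAX-SSAT, the variables $v_1,\dots,v_h$ of a 3CNF formula with $C$ clauses are set in order, alternately by a player and by fair coins. Approximating the largest expected number of satisfied clauses within some constant ratio is PSPACE-hard \cite[Theorem~3.3]{cfls}. That number is at least $C/2$. So, for some constant $c>0$, it is PSPACE-hard to find the least expected number $U$ of violated clauses to within $cC$.

Add a first variable $v_0$, set by the player. Replace each clause $E$ by $v_0\vee E$ and $\neg v_0\vee E'$, where $E'$ negates every literal of $E$. This keeps $U$ and makes the formula invariant under negation of all variables. If $v_i$ now occurs $d_i$ times, add $d_i$ copies of the clause $v_i\vee\neg v_i$. The number $C'$ of clauses is at most $10C$, and the number of literal occurrences is $O(C)$.

Let $1/\eta$ be a large integer constant. Choose a rational $w$ with $f(w)\le\eta^3f(2w)$, which is possible because $f(w)/f(2w)\to0$ as $w\to0$. Create $J=2h+2$ \emph{literal bands}, in the order $v_0,\dots,v_h,\neg v_0,\dots,\neg v_h$. With $\xi=\eta/(2J)$, give the $j$th band $p_j=\xi^{5(J-j)+1}$, and set its other parameters as follows.
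\begin{itemize}
\item The band of the positive literal of a coin variable has $\lambda_j=p_j/2$ and $q_j=r_j=p_j$.
\item Every other literal band has $\sigma_j=\eta$, $q_j=p_j/\xi$ and $k_j=2\eta(1-3\eta)$.
\end{itemize}
Put $T_j=2/(\xi^2p_j)$. Then $\psi_j(T_j)\le\sigma_j+\xi$. The idle bits of the bands before $j$ change with total probability at most $2\xi^4p_j$ per slot, and so with probability at most $4\xi^2$ during $T_j$ slots.

Each clause gets a \emph{selector band} with $p=q=r=1$ and $\lambda=1-\eta^2/C'$. It is joined by an edge to each literal band of the clause. In every slot $t\ge1$, the selectors are idle with probability $\eta^2/C'$, independently of each other and of the literal bands. Let $Z$ be the number of clauses with no idle literal band. Given the literal bits, the probability that some edge has both ends idle is
\begin{equation}\label{e:edge}
1-(1-\eta^2/C')^{C'-Z}=\eta^2(1-Z/C')+O(\eta^4).
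\end{equation}

\emph{Lower bound.} Use an initial fair coin to choose between an optimal strategy and its mirror image under negation. Read the coin variables from the idle bits of their positive bands, and apply the strategy. Let the target of every other literal band be the resulting truth value. This target depends only on earlier bands, and it has limiting mean $1/2$. By Lemma~\ref{l:one}(b), the band differs from its target in a fraction at most $\eta+2\xi+4\xi^2\le2\eta$ of the slots. Thus $\pi_j\le1/2+2\eta$ and $\av{Z}\le U+O(\eta C)$.

Transmit on an idle edge when there is one, and not otherwise. Then $u_j\le\eta^2$, and \eqref{e:bal} holds because $\eta^2+2\eta(1-3\eta)(1/2+\eta)\le\eta$. It holds trivially for the bands with $p=q=r$.

\emph{Upper bound.} Take any balanced protocol. By \eqref{e:bal}, every literal band has $\pi_j\le1/2+O(\eta)$. Let $x_i^+$ and $x_i^-$ be the idle bits of $v_i$ and $\neg v_i$, and let $Z'$ be the number of clauses violated by the assignment $v_i=x_i^+$. Such a clause can have an idle literal band only if $x_i^+=x_i^-=1$ for one of its variables. Also, each $i$ with $x_i^+=x_i^-=0$ contributes its $d_i$ added clauses to $Z$. Hence
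\[
Z\ge Z'-\sum_id_i(x_i^++x_i^--1),\qquad\text{and so}\qquad\av{Z}\ge\av{Z'}-O(\eta C).
\]

Let $v_i$ be a coin variable, with band $j$. The bit $x_i^+(t)$ has mean at least $1/2$. It is at most the idle bit of the copy restarted at $t-T_j$, which has mean at most $1/2+\xi$ and is independent of the history up to $t-T_j$. The earlier bits have not changed since that time, except with probability $4\xi^2$. Therefore the law of $(x_0^+,\dots,x_i^+)$ is within total variation $O(\xi)$ of the law of $(x_0^+,\dots,x_{i-1}^+)$ followed by an independent fair bit. The same holds for the time-averaged law.

Consider the strategy that draws each of the player's variables from its conditional distribution under the averaged law. Coupling one variable at a time shows that its play is within total variation $O(h\xi)=O(\eta)$ of that law. So $\av{Z'}\ge U-O(\eta C)$.

Transmissions on single bands contribute at most $f(w)\le\eta^3f(2w)$ to $\av{F}$. The two bounds, \eqref{e:edge} and Lemma~\ref{l:flow} give
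\[
\lambda^*=\eta^2f(2w)\big(1-U/C'+O(\eta)\big).
\]
An estimate of $\lambda^*$ to within $\varepsilon_0=\eta^3f(2w)$ determines $U$ to within $O(\eta C)$, which is at most $cC$ for small $\eta$.
\end{IEEEproof}

\subsection{Narrow Bands}
We return to unrestricted merging. In a \emph{static mode}, the decoded packets of each band are admitted with a constant probability, and each idle band joins $S$ with a constant probability, all independently. The other idle bands are used for relaying. Let $\|W\|=(\sum_mW_m^2)^{1/2}$.

\begin{theorem}\label{t:lp}
For every integer $J\ge2$, random switching among at most $J+1$ static modes stabilizes every rate
\[
\lambda_{\rm s}<\lambda^*-O\big(1/J+\|W\|\sqrt{\log J}\big),
\]
where the constant depends only on $\gamma$. The modes are obtained from a linear program with $O(MJ)$ variables and constraints.
\end{theorem}
\begin{IEEEproof}
Let $L_f<\infty$ be the Lipschitz constant of $f$, and put $\hat\sigma_m=1-\lambda_m/q_m$. For $0\le j<J$, define $\hat w_j$ by $f(\hat w_j)=j/J$. Let $\Lambda$ be the value of the following program in the nonnegative variables $t_j,s_j,\pi_{mj},u_{mj}$:
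\begin{equation}\label{e:lp}
\begin{split}
\max\ &\sum_j\big(jt_j/J-L_fs_j\big)\\
{\rm s.t.}\ &\sum_jt_j=1,\qquad \sum_mW_mu_{mj}+s_j\ge\hat w_jt_j,\qquad u_{mj}\le\pi_{mj},\\
&\sigma_mt_j\le\pi_{mj}\le\hat\sigma_mt_j,\qquad \sum_j(u_{mj}+k_m\pi_{mj})\le(1+k_m)\sigma_m .
\end{split}
\end{equation}

Take an optimal solution. For $t_j>0$, mode $j$ uses the admittance factors that give the idle probabilities $\pi_{mj}/t_j$, and it merges an idle band $m$ with probability $u_{mj}/\pi_{mj}$. In steady state, the merged width has mean at least $\hat w_j-s_j/t_j$ and standard deviation at most $\|W\|/2$. The mixture of the modes with weights $t_j$ thus satisfies \eqref{e:bal} and has throughput at least $\Lambda-L_f\|W\|/2$.

Add the passive mode with a small weight, which makes \eqref{e:bal} strict, and redraw the mode with a small probability in each slot. The primary queues restart whenever all $\overline Q_m$ are empty, so the averages approach those of the mixture as this probability tends to zero. Loynes' theorem then gives stability for every $\lambda_{\rm s}<\Lambda-L_f\|W\|/2$.

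Conversely, take a balanced protocol, and let $\chi_j$ indicate that $\lfloor JF\rfloor=j$. Put $t_j=\av{\chi_j}$, $\pi_{mj}=\av{\chi_jx_m}$, $u_{mj}=\av{\chi_j\one\{m\in S\}}$ and $s_j=0$. The objective is at least $\av{F}-1/J$, and only the bounds $\sigma_mt_j\le\pi_{mj}\le\hat\sigma_mt_j$ can fail.

The bits $x_m$ are at most the independent idle bits $\hat x_m$ of the always open copies, whose means tend to $\hat\sigma_m$. For any set of bands, the sum $\Xi=\sum W_m(\hat x_m-\E\hat x_m)$ satisfies $\E e^{y\Xi}\le e^{y^2\|W\|^2/8}$ by Hoeffding's lemma. By Jensen's inequality, its mean given an event of probability $t_j$ is at most $\|W\|\sqrt{\ln(1/t_j)/2}$. Apply this at a uniformly random time to the bands with $\pi_{mj}>\hat\sigma_mt_j$. Summing over $j$ gives
\[
\sum_{m,j}W_m(\pi_{mj}-\hat\sigma_mt_j)^+\le\|W\|\sum_jt_j\sqrt{\ln(1/t_j)/2}\le\|W\|\sqrt{(\ln J)/2}.
\]
The always closed copies give the same bound for $(\sigma_mt_j-\pi_{mj})^+$.

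Since $\sigma_m\le\sum_j\pi_{mj}\le\hat\sigma_m$, we can move mass among the $\pi_{mj}$, keeping their sum over $j$, until all bounds hold. The mass moved is at most the total violation for band $m$. Replace $u_{mj}$ by its minimum with the new $\pi_{mj}$, and let $s_j$ absorb the lost width. The result is feasible, with $\sum_js_j\le\|W\|\sqrt{2\ln J}$. Lemma~\ref{l:flow} now gives $\lambda^*\le\Lambda+1/J+L_f\|W\|\sqrt{2\ln J}$.
\end{IEEEproof}

For widths $O(1/M)$, the choice $J=M$ gives a loss of $O(\sqrt{\log M/M})$.

\section{Conclusion}\label{s:end}
We have determined the worst-case complexity of the maximum stable throughput of a cognitive user that relays for many primary users, each stable without help, and merges their idle bands. Admission control lets this user correlate the primary queues, and merging makes the correlations valuable. At binary precision the problem is EXPTIME-complete. Unless PSPACE $=$ EXPTIME, no protocol scheme with polynomial memory attains the optimum with at most exponential mean backlog. At a fixed accuracy, the problem is PSPACE-hard when merging is limited to listed pairs, whereas time sharing of static modes is nearly optimal for freely merged bands with small $\|W\|$. It remains open whether a fixed accuracy can be reached in polynomial time for freely merged bands of arbitrary widths.

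\end{document}
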